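\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\title{A Counting Proof of the Rounding Bound for\\ the School Bus Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Chopra and Smilowitz showed that randomized rounding of a time-indexed linear program nearly minimizes the number of buses in the school bus scheduling problem (SBSP). This paper proves their theorem by a single first-moment count of routes from different schools that run at the same time. The proof is self-contained, uses no tail bound beyond Markov's inequality, and halves the last term of the guarantee. We also obtain their convex hull theorem without total unimodularity, and extend the count to the robust SBSP.
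\end{abstract}

\section{Introduction}\label{sec:intro}

A school district needs fewer buses if its schools open at different times, since each bus can then drive several routes in one morning. Choosing these times leads to the following problem.

\begin{problem}[School bus scheduling problem]
Each school has a list of routes of known lengths. Choose a start time for every school, and an arrival time for every route within a given window before its school's start, so that the routes can be driven by as few buses as possible. A bus drives one route at a time.
\end{problem}

Zeng, Chopra and Smilowitz \cite{ZCS} write the SBSP as an integer linear program (ILP) and round its LP relaxation at random. Let $T$ be the number of time periods, $R_{max}$ the largest number of routes of one school, and $OPT$ the optimal number of buses. Their main result \cite[Theorem 2]{ZCS} is that, with probability at least $\frac12$, the rounded schedule uses
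\begin{equation}\label{eq:source}
z_{round}\le OPT+\sqrt{2R_{max}\log(2T)\,OPT}+R_{max}\log(2T)
\end{equation}
buses. All logarithms are natural.

Their proof writes the load of each period as a sum of independent bounded variables and quotes a Chernoff bound for it. It then takes a union bound over periods, solves a quadratic equation for the deviation, and estimates the root. We count instead. Call a list of $k$ routes from different schools, all running in one period, a \emph{conflict}. Conflicts are few on average, because schools are rounded independently. A schedule that needs many buses has many conflicts, because no school owns more than $R_{max}$ routes. Comparing the two counts proves the theorem.

The paper makes three contributions.
\begin{enumerate}
\item We prove \eqref{eq:source} for the same algorithm, under the same hypotheses, with the last term halved. The count and a one-line estimate of a product replace the whole concentration analysis, including the proof of the quoted Chernoff bound.
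\item We show that the convex hull theorem \cite[Theorem 1]{ZCS} follows in two sentences from the rounding rule.
\item We give an explicit guarantee for the robust SBSP by the same count.
\end{enumerate}

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:ilp} sets up the formulation, and Section \ref{sec:round} proves the main theorem. Section \ref{sec:robust} treats the robust problem, and Section \ref{sec:disc} contains closing remarks.

\section{Literature Review}\label{sec:lit}

We first locate the problem and then credit the techniques. None of the results cited here is assumed in our proofs.

\subsection{School Bus Scheduling Problem}

Swersey and Ballard \cite{SB} use integer programming to schedule routes when school start times are given. Desrosiers et al.\ \cite{DFRLC} also choose start times, and measure the fleet by the peak number of simultaneous routes. F\"ugenschuh \cite{F} optimizes both kinds of times in one model. The formulation and algorithm studied here are those of Zeng et al.\ \cite{ZCS}; Banerjee and Smilowitz \cite{BS} adapt the formulation to account for equity. We know of no earlier proof of \eqref{eq:source} other than the one in \cite{ZCS}.

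\subsection{Randomized Rounding and Tail Bounds by Counting}

Analyzing LP rounding with Chernoff bounds goes back to Raghavan and Thompson \cite{RT}. Proving that a polytope is integral by a dependent rounding that preserves expectations is a method of Bertsimas, Teo and Vohra \cite{BTV}. Our proof of Theorem \ref{thm:hull} is an instance of it.

Bounding an upper tail by counting $k$-tuples of events is also an established idea. It is used by Erd\H{o}s and Tetali \cite{ET} and by Schmidt, Siegel and Srinivasan \cite{SSS}, and Linial and Luria \cite{LL} give a short account. Janson and Ruci\'nski \cite{JR} survey related arguments for dependent events. Arratia and Baxendale \cite{AB} obtain product-form tail bounds like the one below from size-bias couplings. Measuring deviations between square roots goes back to Okamoto \cite{O}. We claim no new concentration inequality. Our observation is that the count can be made directly on the routes, where it handles the dependence within each school and all the periods at once, and loses nothing against \eqref{eq:source}.

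\section{Integer Linear Programming Formulation for the SBSP}\label{sec:ilp}

This section recalls the model of \cite{ZCS} and proves the two elementary facts about it that the main theorem needs.

\subsection{Preliminaries}

Let $\mathcal S$ be the set of schools. The nonempty set $\mathcal R$ of routes is partitioned into sets $\mathcal R_s$, $s\in\mathcal S$, and $R_{max}=\max_s|\mathcal R_s|$. Route $i$ has integer length $r_i\ge1$, which includes a constant transition time. School $s$ has integer window length $l_s\ge0$. A \emph{schedule} consists of start times $t_s$ and arrival times $t_i$ in $[T]=\{1,\dots,T\}$. It is \emph{feasible} if
\begin{equation}\label{eq:window}
t_i\le t_s\le t_i+l_s\qquad\text{for all } s\in\mathcal S,\ i\in\mathcal R_s .
\end{equation}
Route $i$ is \emph{active} in the periods $t_i-r_i+1,\dots,t_i$.

\begin{proposition}[\cite{DFRLC}]\label{prop:buses}
The number of buses needed for a schedule is the largest number of routes active in one period $t\in[T]$.
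\end{proposition}

\begin{proof}
Routes active in a common period need different buses. Conversely, take the routes in order of their first active period, and give each the lowest-numbered free bus. A route receives bus $b$ only if at least $b$ routes are active in its first period. If that period is before $1$, these routes are all active in period $1$ as well.
\end{proof}

\subsection{The Time-indexed Formulation}

Let $x_{i,t}$ indicate that $t_i=t$, and let $y_{s,t}$ indicate that $t_s=t$. Both are zero for $t\notin[T]$. Abbreviate $X_{i,t}=\sum_{t'\le t}x_{i,t'}$ and $Y_{s,t}=\sum_{t'\le t}y_{s,t'}$. The formulation called ILP2 in \cite{ZCS} is
\begin{align}
\min\quad & z \tag{ILP}\\
\text{s.t.}\quad
& X_{i,T}=Y_{s,T}=1 && \forall i\in\mathcal R,\ s\in\mathcal S \tag{a}\label{eq:a}\\
& Y_{s,t}\le X_{i,t}\le Y_{s,t+l_s} && \forall s\in\mathcal S,\ i\in\mathcal R_s,\ t\in[T] \tag{b}\label{eq:b}\\
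& \sum_{i\in\mathcal R}\sum_{t'=t}^{t+r_i-1}x_{i,t'}\le z && \forall t\in[T] \tag{c}\label{eq:c}\\
& x_{i,t},\,y_{s,t}\in\{0,1\} && \forall i\in\mathcal R,\ s\in\mathcal S,\ t\in[T]. \tag{d}\label{eq:d}
\end{align}
For a schedule, $X_{i,t}$ indicates $t_i\le t$ and $Y_{s,t}$ indicates $t_s\le t$, so \eqref{eq:b} is equivalent to \eqref{eq:window}. The left side of \eqref{eq:c} counts the routes active in period $t$. By Proposition \ref{prop:buses}, the ILP has value $OPT$. Its LP relaxation replaces \eqref{eq:d} by $x,y\ge0$ and has value $z^*_{LP}\le OPT$.

\subsection{The Polytope of One School}

Let $C_s$ be the set of nonnegative vectors $(x,y)$, in the variables of school $s$ and its routes, that satisfy \eqref{eq:a} and \eqref{eq:b}. To round a point of $C_s$, draw one number $U$ uniformly from $(0,1]$ and set
\begin{equation}\label{eq:rule}
t_s=\min\{t: Y_{s,t}\ge U\},\qquad t_i=\min\{t: X_{i,t}\ge U\}\quad(i\in\mathcal R_s).
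\end{equation}
The next statement combines Propositions 2 and 3 of \cite{ZCS}, and the argument is essentially theirs.

\begin{proposition}\label{prop:rule}
The times \eqref{eq:rule} satisfy \eqref{eq:window} for school $s$. Moreover, $\Pr[t_i=t]=x_{i,t}$ and $\Pr[t_s=t]=y_{s,t}$.
\end{proposition}

\begin{proof}
The times lie in $[T]$ by \eqref{eq:a}. By \eqref{eq:b}, we have $U\le Y_{s,t_s}\le X_{i,t_s}$, so $t_i\le t_s$. Likewise $U\le X_{i,t_i}\le Y_{s,t_i+l_s}$, so $t_s\le t_i+l_s$. Finally, $t_i=t$ exactly when $U$ lies in $(X_{i,t-1},X_{i,t}]$, an interval of length $x_{i,t}$, and similarly for $t_s$.
\end{proof}

This already gives the convex hull theorem of \cite{ZCS}, proved there by a change of variables and total unimodularity. It is not needed for Section \ref{sec:round}.

\begin{theorem}[Convex Hull for One School]\label{thm:hull}
Let $V_s$ be the set of $0/1$ vectors that encode feasible schedules of school $s$. Then $\mathrm{Conv}(V_s)=C_s$.
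\end{theorem}

\begin{proof}
The set $C_s$ is convex and contains $V_s$. By Proposition \ref{prop:rule}, every point of $C_s$ is the expectation of a random element of $V_s$.
\end{proof}

\section{Randomized Rounding Algorithm for the SBSP}\label{sec:round}

We now state the algorithm and prove its guarantee.

\medskip
\noindent\textbf{Algorithm 1} (Zeng et al.\ \cite{ZCS}).
\begin{description}
\item[Step 1:] Find any optimal solution $(x^*,y^*)$ of the LP relaxation.
\item[Step 2:] Round each school by \eqref{eq:rule}, using independent numbers $U$ for different schools.
\item[Step 3:] Assign the routes to the least possible number $z_{round}$ of buses, as in Proposition \ref{prop:buses}.
\end{description}
By Proposition \ref{prop:rule}, the resulting schedule is always feasible.

\begin{theorem}[Optimality Gap of Algorithm 1]\label{thm:main}
With probability at least $\frac12$,
\begin{equation}\label{eq:main}
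z_{round}\le z^*_{LP}+\sqrt{2R_{max}\log(2T)\,z^*_{LP}}+\tfrac12R_{max}\log(2T).
\end{equation}
\end{theorem}

Since $z^*_{LP}\le OPT$, the bound \eqref{eq:main} implies \eqref{eq:source}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\mu=z^*_{LP}>0$ and $R=R_{max}$. The right side of \eqref{eq:main} is the square
\[
B=\Big(\sqrt{\mu}+\sqrt{\tfrac12R\log(2T)}\Big)^2 .
\]
Let $B,\,B-R,\,\dots,\,B-(k-1)R$ be all the terms of the progression $B,B-R,B-2R,\dots$ that exceed $\mu$, and let $D$ be their product. A \emph{conflict} is a period $t\in[T]$ together with an ordered list of $k$ routes, from $k$ different schools, that are all active in period $t$. Let $N$ be the number of conflicts in the rounded schedule.

\smallskip
\emph{There are few conflicts on average.} Let $p_{i,t}$ be the probability that route $i$ is active in period $t$. Proposition \ref{prop:rule} and constraint \eqref{eq:c} give $\sum_i p_{i,t}\le\mu$. Routes of different schools are rounded independently, so
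\[
\mathbb E[N]\le\sum_{t\in[T]}\ \sum_{i_1,\dots,i_k\in\mathcal R}p_{i_1,t}\cdots p_{i_k,t}\le T\mu^k .
\]

\emph{If $z_{round}>B$, there are many conflicts.} In this case some period $t\in[T]$ has more than $B$ active routes. Pick $k$ of them one at a time, each from a new school. Every pick rules out at most $R$ routes, so after $j$ picks more than $B-jR$ choices remain. Hence $N\ge D$.

\smallskip
By Markov's inequality, $\Pr[z_{round}>B]\le T\mu^k/D$. This is at most $\frac12$, because
\[
\log\frac{D}{\mu^k}
\ \ge\ \frac1R\int_\mu^B\log\frac u\mu\,du
\ \ge\ \frac2R\int_\mu^B\Big(1-\sqrt{\frac\mu u}\,\Big)du
\ =\ \frac2R\big(\sqrt B-\sqrt\mu\big)^2
\ =\ \log(2T).
\]
For the first inequality, cut $[\mu,B]$ into $k$ pieces of length at most $R$, with right endpoints $B-jR$ for $0\le j<k$. On piece $j$ the integrand lies between $0$ and $\log((B-jR)/\mu)$. The second inequality is $\log v\ge1-1/v$ at $v=\sqrt{u/\mu}$.
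\end{proof}

Some outcome of Algorithm 1 therefore satisfies \eqref{eq:main}, and every outcome uses at least $OPT$ buses. This sharpens \cite[Corollary 1]{ZCS}.

\begin{corollary}[Integrality Gap]
\[
z^*_{LP}\le OPT\le z^*_{LP}+\sqrt{2R_{max}\log(2T)\,z^*_{LP}}+\tfrac12R_{max}\log(2T).
\]
\end{corollary}

\section{Robust SBSP}\label{sec:robust}

The robust problem of \cite{ZCS} has a finite set $\Pi$ of scenarios, each with its own routes. School start times are common to all scenarios, and the cost is the largest number of buses that any scenario needs. The ILP keeps one copy of $y$ and $z$, and has a copy of $x$ and its constraints for each scenario. Algorithm 1 now uses a school's number $U$ for its routes in every scenario. Let $R_{max}$ be the largest number of routes of one school in one scenario, and let $z^*_{LP}$ be the value of the robust LP relaxation.

\begin{corollary}[Optimality Gap for the Robust SBSP]
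The rounded schedule is feasible in every scenario. With probability at least $\frac12$, its cost is at most
\[
z^*_{LP}+\sqrt{2R_{max}\log(2|\Pi|T)\,z^*_{LP}}+\tfrac12R_{max}\log(2|\Pi|T).
\]
\end{corollary}

\begin{proof}
The start time in \eqref{eq:rule} depends only on $y$ and $U$, so it is the same in all scenarios, and Proposition \ref{prop:rule} applies to each of them. Let a conflict specify a scenario as well as a period, and take its routes from that scenario. Then $\mathbb E[N]\le|\Pi|T\mu^k$, and the proof of Theorem \ref{thm:main} applies with $|\Pi|T$ in place of $T$.
\end{proof}

\section{Discussion}\label{sec:disc}

The guarantee of Zeng et al.\ follows from counting conflicts in two ways. The algorithm is unchanged, so their computational results apply as they stand.

The proof gives two further facts at no cost. Replacing $2T$ by $T/\varepsilon$ in the definition of $B$ makes the failure probability of a single run at most $\varepsilon$, for any $0<\varepsilon<1$. Also, a conflict involves only $k=\lceil(B-z^*_{LP})/R_{max}\rceil$ schools, so Theorem \ref{thm:main} remains true when the schools' random numbers are only $k$-wise independent, as one would expect from \cite{SSS}.

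Like the original theorem, ours assumes constant transition times. This enters through Proposition \ref{prop:buses}, and a guarantee for general transition times would need a substitute for that proposition.

\end{document}
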